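\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}

\title[The inverse complexity problem]{The inverse complexity problem for feedforward networks with a single hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With a suitable sigmoidal activation function, one hidden neuron approximates every continuous function on an interval. With the usual activation functions, about $1/\varepsilon$ neurons are needed to approximate the Lipschitz class within $\varepsilon$. We show that the cases in between also occur and can be prescribed. For every $r\ge2$ we construct an infinitely differentiable, nondecreasing sigmoidal function for which $r$ neurons approximate all continuous functions on an interval and $r-1$ neurons do not. For every positive nonincreasing sequence $\varepsilon_n=o(1/n)$ we construct a nondecreasing sigmoidal function, of any given finite smoothness, for which the error of $n$ neurons on the Lipschitz class is asymptotically equal to $\varepsilon_n$. In $d\ge2$ variables, activation functions of the latter kind realize every exponent strictly between $s/d$ and $s/(d-1)$ as the exact order of approximation of the class $C^s$. All errors are measured in the uniform norm, and the lower bounds allow arbitrary weights, thresholds and coefficients.
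\end{abstract}
\maketitle

\section{Introduction}

Neural networks owe much of their use to their ability to approximate functions, and the usual measure of what an approximation costs is the number of neurons. This number depends on the activation function, and the dependence can be very strong. The purpose of this paper is to find out what forms it can take.

A feedforward network with a single hidden layer of $n$ neurons and an \emph{activation function} $\sigma$ computes a function
\begin{equation}\label{eq:net}
c_0+\sum_{i=1}^{n}c_i\,\sigma(w_i\cdot x-\theta_i),\qquad w_i\in\R^d,\quad c_i,\theta_i\in\R .
\end{equation}
We denote the set of these functions by $\cN_n(\sigma)$ and consider them on the closed unit ball $B^d$ of $\R^d$, with the uniform norm $\|\cdot\|$. The function $\sigma$ is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For a class $K$ of functions put
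\[
E_n(\sigma,K):=\sup_{f\in K}\ \inf_{N\in\cN_n(\sigma)}\|f-N\| .
\]
We take for $K$ the class $\Lip$ of functions on $[-1,1]$ with Lipschitz constant at most $1$, or the unit ball $W^s_d$ of the H\"older space $C^s(B^d)$, $s>0$.

The \emph{density} problem for the networks \eqref{eq:net} is solved. Cybenko \cite{Cybenko} proved density for continuous sigmoidal functions, and Leshno, Lin, Pinkus and Schocken \cite{Leshno} showed that a continuous activation function gives density exactly when it is not a polynomial. The \emph{complexity} problem asks how many neurons a given accuracy requires. Two regimes stand out in the work on it (see the survey by Pinkus \cite{Pinkus}).

The first is that of the activation functions used in practice. Chen \cite{Chen} proved that $E_n(\sigma,\Lip)=O(1/n)$ for every bounded sigmoidal function. Mhaskar \cite{Mhaskar} obtained $E_n(\sigma,W_d^s)=O(n^{-s/d})$ for infinitely differentiable nonpolynomial $\sigma$, and Yang and Zhou \cite{Yang} obtained this order for truncated powers in a range of $s$. Maiorov and Meir \cite{MaiorovMeir} showed that for the logistic function and for piecewise polynomial functions it can be improved by at most a logarithmic factor.

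The second regime is that of specially constructed activation functions. Maiorov and Pinkus \cite{MaiorovPinkus} found an analytic sigmoidal function which gives the order $n^{-s/(d-1)}$ for $d\ge2$. The lower bounds for ridge functions due to Maiorov \cite{Maiorov} and to Gordon, Maiorov, Meyer and Reisner \cite{Gordon} show that this exponent is the best possible. For $d=1$ a fixed number of neurons then gives every accuracy. Guliyev and Ismailov \cite{GI} constructed a smooth, almost monotone sigmoidal function for which this number is one (see also \cite{GI2}).

For deeper networks, universality at a fixed size has been studied by Yarotsky \cite{Yarotsky} and, with discontinuous activation functions, by Cheng, Wang and Wang \cite{Cheng}. Yarotsky and Zhevnerchuk \cite{YZ} described the exponents attainable by deep networks with several types of activation function. Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite{Almira} proved, for $d\ge2$, that individual continuous functions may be approximated arbitrarily slowly by the networks \eqref{eq:net}.

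These works leave open what lies between the two regimes. If some fixed number of neurons is universal on an interval, do one, two or three neurons already suffice? If an activation function beats the classical order, must it attain the best one? More generally, which answers to the complexity problem are possible? We call this the \emph{inverse complexity problem}, and we prove the following.
\begin{enumerate}
\item Every $r\ge2$ is the least universal number of neurons on an interval for some nondecreasing sigmoidal function of class $C^\infty$ (Theorem \ref{th:r}).
\item Every positive nonincreasing sequence $\varepsilon_n=o(1/n)$ is asymptotically equal to $E_n(\sigma,\Lip)$ for some nondecreasing sigmoidal function $\sigma$ (Theorem \ref{th:rate}). By Chen's theorem, nothing slower than $O(1/n)$ is possible.
\item Let $\varrho\ge1$ be nondecreasing and unbounded, let $\varrho(M)/M$ be nonincreasing, and let $\varrho(M)=o(M/\log M)$. Then one nondecreasing sigmoidal function needs, for all $d$ and $s$, a number of neurons of exact order $M^{d-1}\varrho(M)$ to approximate $W^s_d$ within $M^{-s}$ (Theorem \ref{th:d}).
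\end{enumerate}
In (2) and (3) the activation function can be given any finite smoothness.

The difficulty lies in the lower bounds. As in \cite{GI,MaiorovPinkus}, our activation function stores a list of all polynomials with rational coefficients, so it is of unbounded complexity. A network can magnify any part of it and can cancel large terms against one another. We split each stored polynomial into several shares which contain tall narrow spikes. In the sum of all the shares the tall spikes cancel. We show that a bounded network of limited size has no other way of recovering the polynomial. Thus a price, counted in neurons, can be assigned to each degree.

\section{The theoretical results}

We start with some definitions. Let $\mu$ be Lebesgue measure on $B^d$, normalized so that $\mu(B^d)=1$. We say that a property holds \emph{off measure $\tau$} if it holds on $B^d$ outside a set of $\mu$-measure at most $\tau$.

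A \emph{step} is a function $\varphi\in C^1(\R)$ with $\varphi=0$ on $(-\infty,-1]$, $\varphi'>0$ on $(-1,1)$ and $\varphi=1$ on $[1,\infty)$. A step is \emph{tame} if for all $b$ and $D$ there is an integer $V(b,D)\ge1$ with the following property. For every univariate $G\in\cN_b(\varphi)$ and every polynomial $p$ of degree at most $D$, the line splits into at most $V(b,D)$ intervals on which $p+G$ is monotone. We use two examples. For an integer $\kappa\ge1$, the step
\[
\varphi_\kappa(t):=\mathrm{const}\cdot\int_{-\infty}^t(1-y^2)_+^{\kappa}\,dy
\]
is of class $C^\kappa$. It is tame because it is piecewise polynomial, of degree $q:=2\kappa+1$. The step
\[
\varphi_\infty(t):=\frac{e^{-1/(1+t)}}{e^{-1/(1+t)}+e^{-1/(1-t)}},\qquad -1<t<1,
\]
is of class $C^\infty$. It is definable in the real exponential field, which is o-minimal \cite{Wilkie}. Hence it is tame, by the monotonicity and uniform finiteness theorems for definable families \cite[Chapter 3]{Dries}.

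A \emph{price function} is a nondecreasing map $\rho\colon\{0,1,2,\dots\}\to\{2,3,\dots\}$. Let $\cP_n$ be the set of finite sums, the empty sum included,
\[
\sum_j p_j(w_j\cdot x)\qquad\text{with}\qquad\sum_j\rho(\deg p_j)\le n,
\]
where the $p_j$ are univariate polynomials and constants have degree $0$. If $n<\sup\rho$, then the degrees in $\cP_n$ are bounded.

All our results come from the next theorem. It says that $n$ neurons yield polynomials of total price $n$, and little else.

\begin{theorem}\label{th:main}
Let $\varphi$ be a tame step and $\rho$ a price function. Let $\lambda_n\ge3$ be a nondecreasing sequence of integers tending to infinity, and let numbers $\tau(n,d)\in(0,1]$ be given. Then there exist a nondecreasing sigmoidal function $\sigma$, as smooth as $\varphi$, and continuous functions $v_n\colon\R\to[-1,1]$ of total variation at most $1$, with the following properties.
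\begin{enumerate}
\item[(i)] Every polynomial of degree at most $M$ is a uniform limit on $[-1,1]$ of networks from $\cN_{\rho(M)}(\sigma)$ with all weights equal to $1$.
\item[(ii)] Let $d\le n<\sup\rho$, and let $N\in\cN_n(\sigma)$ satisfy $\|N\|\le1$ on $B^d$. Then
\[
|N-P-G-U|\le\tau(n,d)\quad\text{off measure }\tau(n,d)
\]
for some $P\in\cP_n$, $G\in\cN_{\lambda_nn}(\varphi)$ and $U=\sum_{i=1}^nC_i\,v_n\circ\ell_i$, where the $\ell_i$ are affine functions and $|C_i|\le\lambda_n$.
\end{enumerate}
\end{theorem}

The function $\sigma$ is constructed in Section 3. Here we derive the univariate consequences.

\begin{theorem}\label{th:r}
For every integer $r\ge2$ there is a nondecreasing sigmoidal function $\sigma\in C^\infty(\R)$ such that $\cN_r(\sigma)$ is dense in $C[-1,1]$, even with all weights equal to $1$, while $\cN_{r-1}(\sigma)$ is not dense. In fact, for all large integers $M$ the distance from $\cos2\pi Mt$ to $\cN_{r-1}(\sigma)$ is at least $1/4$.
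\end{theorem}

\begin{proof}
Apply Theorem \ref{th:main} with $\varphi=\varphi_\infty$, $\rho\equiv r$, $\lambda_n=n+2$ and $\tau\equiv1/16$. Density follows from (i) and the Weierstrass theorem.

Put $n=r-1$, so that $\cP_n=\{0\}$. Suppose that $N\in\cN_n(\sigma)$ is within $1/8$ of $f(t)=\frac12\cos2\pi Mt$, and take $G$ and $U$ from (ii). The interval $[-1,1]$ consists of $2M$ periods of $f$. Each period contains three successive intervals, each of at least one sixth of its length, on which $f\ge1/4$, $f\le-1/4$ and $f\ge1/4$. The exceptional set can cover one of these intervals in at most $3/8$ of the periods. On each of the other periods $G+U$ first falls and then rises by at least $1/8$. So on such a period either $U$ has variation at least $1/8$, or $G$ is not monotone. The total variation of $U$ is at most $\lambda_nn$, whence
\[
\tfrac54M\le8\lambda_nn+V(\lambda_nn,0).
\]
This is false for large $M$.
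\end{proof}

\begin{theorem}\label{th:rate}
Let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$ and $n\varepsilon_n\to0$. For every integer $\kappa\ge1$ there is a nondecreasing sigmoidal function $\sigma\in C^\kappa(\R)$ such that
\[
E_n(\sigma,\Lip)\le\varepsilon_n\quad(n\ge2)\qquad\text{and}\qquad\lim_{n\to\infty}\frac{E_n(\sigma,\Lip)}{\varepsilon_n}=1 .
\]
\end{theorem}

\begin{proof}
Put $D_n=\lceil\pi/(2\varepsilon_n)\rceil$ and $\rho(M)=\min\{n\ge2:D_n\ge M\}$. Then $\rho$ is unbounded, and for $n\ge2$ we have $\rho(M)\le n$ exactly when $M\le D_n$. Since $D_n/n\to\infty$, we can choose $\lambda_n$ with $\lambda_nn=o(D_n)$. Apply Theorem \ref{th:main} with $\varphi=\varphi_\kappa$ and $\tau(n,d)=D_n^{-4}$. By Favard's theorem \cite[Chapter 7]{DL}, every $f\in\Lip$ is within $\pi/(2D_n+2)$ of a polynomial of degree at most $D_n$. So the upper bound follows from (i).

For the lower bound fix $\vartheta\in(0,1)$, and write $D=D_n$ and $h=(1-\vartheta)\pi/D$. Let $f\in\Lip$ be the piecewise linear function with nodes $jh$ and values $f(jh)=(-1)^jh/2$. Suppose that for infinitely many $n$ some $N\in\cN_n(\sigma)$ satisfies $\|f-N\|\le(1-\vartheta)h/2$. Since $\vartheta$ is arbitrary, it suffices to derive a contradiction. Below, $n$ is large.

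We have $\|N/h\|\le1$, and $(-1)^jN/h\ge\vartheta/4$ within distance $\vartheta h/4$ of $jh$. Apply (ii) to $N/h$. Then $\deg P\le D$, the function $G$ has at most $2\lambda_nn$ knots, and $U$ has variation at most $\lambda_nn$. Hence $[-1,1]$ splits into $b=o(D)$ intervals, on each of which $G+U$ is within $\vartheta/16$ of a polynomial of degree at most $q$. Let $F$ be the sum of $P$ and this piecewise polynomial. Then $|F-N/h|\le\vartheta/8$ outside a set of length at most $2D^{-4}$. On every interval of the partition, $F^{(q+1)}$ equals the same polynomial $R:=P^{(q+1)}$.

We first bound $R$ from above, using the inequalities of Remez, Markov and Bernstein \cite[Chapter 5]{BE}. Remez's inequality says that a polynomial of degree at most $D$ which is bounded by $1$ on $[-1,1]$ outside a set of length $y\le1$ has norm at most $\exp(5D\sqrt y)$. After rescaling, it shows that $|F|\le2e^{10}$ on each interval of the partition of length at least $D^{-2}$. By Markov's inequality, $|R|\le2e^{10}(2D^4)^{q+1}$ on these intervals. The other intervals have total length at most $1/D$, so a second use of Remez's inequality gives $\|R\|\le e^{o(D)}$. For complex $z$ we have $|R(z)|\le\|R\|\exp(D|\operatorname{Im}\arccos z|)$. Therefore, with $t=\vartheta/4$,
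\begin{equation}\label{eq:growth}
\log|R(z)|\le o(D)+\frac{D\,|\operatorname{Im}z|}{\sqrt{1-4t^2}},\qquad|z|\le2t .
\end{equation}

Next we count zeros. For $|jh|\le3/4$ choose $x_j$ within $\vartheta h/4$ of $jh$ so that $(-1)^jF(x_j)\ge\vartheta/8$. As $b=o(D)$, some $q+2$ consecutive points $x_j$ lie in $[-t,t]$ and in one interval of the partition. The divided difference of $F$ at these points is at least $(\vartheta/8)((q+2)h)^{-q-1}$ in absolute value. Hence $|R(x^*)|\ge1$ for some $x^*\in[-t,t]$. If an interval of the partition contains $\nu$ consecutive points $x_j$, then by Rolle's theorem $R$ has at least $\nu-q-2$ zeros between them. So for $y\le t$ the number $Z(y)$ of zeros of $R$ in the disc $|z-x^*|\le y$ satisfies
\[
Z(y)\ge2y/h-b',\qquad b':=2+(q+2)b=o(D).
\]
We integrate this over $b'h\le y\le t$, and then use Jensen's formula on the circle $|z-x^*|=t$ together with \eqref{eq:growth}. This gives
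\[
\frac{2tD}{(1-\vartheta)\pi}-o(D)\le\int_0^t\frac{Z(y)}y\,dy\le\frac{2tD}{\pi\sqrt{1-4t^2}}+o(D).
\]
Since $\sqrt{1-4t^2}>1-\vartheta$, we have a contradiction.
\end{proof}

\begin{remark}
One neuron with a monotone activation function is monotone, so Theorem \ref{th:r} cannot hold for $r=1$. That case, with almost monotone $\sigma$, is the theorem of \cite{GI}. The idea of placing a dense sequence of polynomials along a half-line comes from \cite{MaiorovPinkus,GI}. The splitting of a polynomial into shares, all of which are needed to recover it, is modelled on secret sharing in cryptography \cite{Shamir}.
\end{remark}

\section{Construction of the sigmoidal function}

In this section we prove Theorem \ref{th:main}. Steps 1--4 add one polynomial to a given activation function, and Steps 5 and 6 iterate this operation. A \emph{$\varphi$-network} is a function \eqref{eq:net} with the activation function $\varphi$. The \emph{window} of an affine function $\ell$ is the interval $\ell(B^d)$.

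\medskip
\textbf{Step 1.} \textit{Splitting a polynomial into shares.}

Let $p$ be a polynomial and $r=\rho(\deg p)$. The construction has parameters $\delta\in(0,1)$, $S,L,k\in\mathbb N$ and $\omega>0$. We put $a:=1/(4S(rL+1))$ and always assume that $2/k\le\omega<a$.

The points $y_l=-2+l/S$, $0\le l\le4S$, divide $[-2,2]$ into open \emph{cells}. A cell is \emph{inner} if it lies in $[-1,1]$ and \emph{outer} otherwise. Define the staircase
\[
u(t):=p(y_0)+\sum_{l=1}^{4S}\bigl(p(y_l)-p(y_{l-1})\bigr)\varphi(k(t-y_l)).
\]
Let $v=u-p$ on $[-2,2]$, and extend $v$ continuously to $\R$ by constants. Then
\begin{equation}\label{eq:v}
|v|\le\beta,\qquad\operatorname{Var}v\le2\operatorname{Var}_{[-2,2]}p,
\end{equation}
where $\beta$ is the modulus of continuity of $p$ on $[-2,2]$ at $2/S$.

In each cell take the $rL$ points which divide it into equal parts of length $4a$. Around each point choose a closed interval of length at most $\omega$, called a \emph{spike}. Make this choice so that the endpoints of all the spikes are algebraically independent over $\mathbb Q$. In each cell, give $L$ spikes the \emph{type} $j$, for $j=1,\dots,r$. The \emph{height} of a spike is $\delta$ if it has type $r$ and lies in an inner cell, and is $k$ otherwise. Put
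\[
h_j(t):=\sum_{[\alpha,\alpha']\text{ of type }j}\operatorname{height}[\alpha,\alpha']\cdot\bigl(\varphi(k(t-\alpha))-\varphi(k(t-\alpha'))\bigr).
\]
The \emph{shares} are $g_1:=h_1+u$ and $g_j:=h_j-h_{j-1}$, $2\le j\le r$. For any numbers $C_1,\dots,C_r$, with $C_{r+1}:=0$,
\begin{equation}\label{eq:shares}
\sum_{j=1}^rC_jg_j=C_1u+\sum_{j=1}^r(C_j-C_{j+1})h_j .
\end{equation}
In particular,
\begin{equation}\label{eq:sum}
|g_1+\dots+g_r-p|\le\beta+\delta\quad\text{on }[-1,1].
\end{equation}

\medskip
\textbf{Step 2.} \textit{Attaching the shares to an activation function.}

Put $e_1=r-1$ and $e_2=\dots=e_r=-1$, so that $\sum e_j=0$. Each $g_j$ is of class $C^1$ and is constant on both sides of $[-5/2,5/2]$. Hence we can fix $\zeta>0$, depending on the parameters, so small that the functions
\[
\psi_j(t):=\varphi(t/3)+\frac{\zeta}{e_j}\bigl(g_j(t)-g_j(-3)\bigr)
\]
are nondecreasing and take values in $[0,2]$. They vanish for $t\le-3$ and equal positive constants for $t\ge3$.

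Let $\sigma^\circ$ be a nondecreasing univariate $\varphi$-network with $b^\circ$ neurons. It is constant on both sides of some interval $[-T,T]$, where $T\ge3$. Define
\begin{equation}\label{eq:new}
\sigma^{(k)}(t):=\sigma^\circ(t)+\frac\delta r\sum_{j=1}^r\psi_j(t-k^j).
\end{equation}
This is a nondecreasing $\varphi$-network with at most $b^\circ+r+4S+16SrL$ neurons, where the last term counts the neurons that form the spikes. For large $k$,
\begin{equation}\label{eq:recover}
\sum_{j=1}^re_j\sigma^{(k)}(t+k^j)=\frac{\delta\zeta}r\sum_{j=1}^rg_j(t)+\mathrm{const},\qquad|t|\le1 .
\end{equation}

\medskip
\textbf{Step 3.} \textit{Two properties of the spikes.}

The first property is that the spikes occupy little room. Their $1/k$-neighborhoods have length at most $2\omega$. These neighborhoods and those of the points $y_l$ are at distance more than $a$ from one another. Let $Z$ be the union of the neighborhoods of the spikes, or, for large $k$, the union of their translates by $k,\dots,k^r$. A window shorter than $a$ meets at most one component of $Z$. If a nonconstant $\ell$ has the window $W$, then its distribution under $\mu$ has density at most $d/|W|$. Consequently
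\begin{equation}\label{eq:thin}
\mu\{\ell\in Z\}\le\Bigl(\frac{|W|}a+1\Bigr)\frac{2\omega d}{|W|}\le\frac{4d\omega}a\qquad\text{if }|W|\ge a .
\end{equation}

The second property is that their positions are rigid. Let $X$ consist of the points $y_l$ and the endpoints of the spikes. \emph{An invertible affine map of $\R$ other than the identity sends at most two endpoints of spikes into $X$.} Indeed, suppose that distinct endpoints $\alpha_1,\alpha_2,\alpha_3$ go to $x_1,x_2,x_3\in X$. Then
\[
\frac{\alpha_3-\alpha_1}{\alpha_2-\alpha_1}=\frac{x_3-x_1}{x_2-x_1}.
\]
By algebraic independence this is an identity of rational functions of the endpoints. The right side must involve all three variables $\alpha_i$, so $(x_1,x_2,x_3)$ is a permutation of $(\alpha_1,\alpha_2,\alpha_3)$. Every nontrivial permutation changes the ratio. Thus the map fixes three points and is the identity.

\medskip
\textbf{Step 4.} \textit{Removing the shares from a network.}

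For an activation function $\varsigma$, let $\cF_n(\varsigma)$ be the set of sums $N+G+P$ such that, for some $0\le n_0\le n$,
\[
N\in\cN_{n_0}(\varsigma),\qquad G\in\cN_{3(n-n_0)}(\varphi),\qquad P\in\cP_{n-n_0}.
\]
Thus each $\varsigma$-neuron may be exchanged for three $\varphi$-neurons and one unit of price.

\begin{lemma}\label{lem:remove}
Let $n^*\in\mathbb N$ and $\gamma>0$. Let $D$ bound the degrees in $\cP_n$ for all $n\le n^*$ with $n<\sup\rho$. Suppose that
\begin{equation}\label{eq:L}
L\ge V\bigl((b^\circ+3)n^*,D\bigr)+2n^*,\qquad4(n^*)^2\omega/a\le\gamma/2 .
\end{equation}
Then the following holds for all sufficiently large $k$. If $d\le n\le n^*$, $n<\sup\rho$, and $F\in\cF_n(\sigma^{(k)})$ satisfies $|F|\le2$ off measure $1/k$, then
\[
\Bigl|F-F'-\sum_{i=1}^nC_i\,v\circ\ell_i\Bigr|\le\gamma\quad\text{off measure }\gamma
\]
for some $F'\in\cF_n(\sigma^\circ)$, affine functions $\ell_i$ and numbers $|C_i|\le5/\delta$.
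\end{lemma}

\begin{proof}
Otherwise there are counterexamples $F_k$ along a sequence $k\to\infty$, with $\delta$, $S$ and the spikes fixed. We pass to subsequences freely. Thus we assume that $d$, $n$ and $n_0$ are constant, and that each of the $n_0$ neurons $c\,\sigma^{(k)}\circ\ell$ of $F_k$ stays in one of the following cases. Let $W$ denote the window of $\ell$.

\emph{Case 1: $W\subset(-\infty,k-3]$.} The neuron is a $\sigma^\circ$-neuron, and we keep it.

\emph{Case 2: Case 1 fails and $|W|\to\infty$.} Let $j\le r$ be the largest index with $k^j-3<\max W$. On $W$ the function $\sigma^{(k)}$ is locally constant outside
\[
J_1=[-T,k^{j-1}+T]\qquad\text{and}\qquad J_2=[k^j-3,k^j+3].
\]
If $J_1$ meets $W$, then $|W|\ge k^j-k^{j-1}-2T$. In all cases, therefore, $W\cap(J_1\cup J_2)$ has length $o(|W|)$. So off measure $o(1)$ the neuron equals a $\varphi$-network with two neurons.

\emph{Case 3: Case 1 fails and $|W|$ is bounded.} Either the neuron is constant, or $W$ meets exactly one interval $[k^j-3,k^j+3]$. In the latter case we replace $\ell$ by $\ell-k^j$. By \eqref{eq:new}, the neuron is then the sum of a constant, one $\varphi$-neuron and a term $c'g_j\circ\ell$. If $|W|<a$, this term is a $\varphi$-network with at most two neurons on $B^d$. If $|W|\ge a$, we may assume that $j$ is constant and that $\ell$ converges to a nonconstant affine function. We call such a neuron \emph{active}.

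Let $O_k$ be the sum of all the parts of $F_k$ obtained in this way, except the terms $c'g_j\circ\ell$ of the active neurons. It is a polynomial of degree at most $D$ plus a $\varphi$-network with at most $(b^\circ+3)n^*$ neurons.

Divide the active neurons into \emph{groups} according to their limits. From now on $\ell$ denotes the limit of a group. Its window has length at least $a$. Let $C_j=C_j(\ell,k)$ be the sum of the coefficients $c'$ of those members of the group which use the share $g_j$. Let $Y$ be the finite union of the hyperplanes $\{\ell=x\}$, over all groups and all $x\in X$. The shares are locally constant outside the $1/k$-neighborhood of $X$. Hence, on any compact subset of $B^d\setminus Y$ and for large $k$, we can replace the affine function in each active term by its limit without changing the value of the term. By \eqref{eq:shares}, off measure $o(1)$ we have
\begin{equation}\label{eq:limit}
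F_k=O_k+R_k,\qquad R_k:=\sum_{\text{groups}}\Bigl(C_1\,u\circ\ell+\sum_{j=1}^r(C_j-C_{j+1})\,h_j\circ\ell\Bigr).
\end{equation}
In particular $|O_k+R_k|\le2$ off measure $o(1)$.

Suppose that the window of a group contains a cell $I$. Let $H_j$ be the height of the spikes of type $j$ in $I$. We claim that for large $k$
\begin{equation}\label{eq:lock}
H_j\,|C_j-C_{j+1}|\le4,\qquad j=1,\dots,r.
\end{equation}
Call an endpoint $\alpha$ of a spike \emph{free} if the hyperplane $\{\ell=\alpha\}$ is not of the form $\{\ell'=x\}$, where $x\in X$ and $\ell'$ belongs to another group. If $\ell'$ shares a level hyperplane with $\ell$, then $\ell'$ is the composition of $\ell$ with an invertible affine map other than the identity. So by Step 3 at most $2n$ endpoints are not free. Therefore we can select $V:=V((b^\circ+3)n^*,D)$ spikes of type $j$ in $I$ whose endpoints are all free.

Choose a segment in the interior of $B^d$ along which $\ell$ increases and which crosses the corresponding $2V$ hyperplanes. After a small translation of the segment, none of the crossing points lies on a second hyperplane of $Y$. Around the crossing points choose disjoint subsegments $[x^-,x^+]$, each of which meets $Y$ only at its crossing point. These properties persist uniformly under small translations of the whole configuration. The exceptional sets have measure $o(1)$, so for each large $k$ there is such a translation after which $|O_k+R_k|\le2$ at all the $4V$ points $x^\pm$.

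The increments $R_k(x^+)-R_k(x^-)$ equal $\pm H_j(C_j-C_{j+1})$, with alternating signs. If \eqref{eq:lock} failed, the increments of $O_k$ over the $2V$ subsegments would be nonzero and of alternating signs. Then $O_k$ would need at least $2V$ intervals of monotonicity on a line, contrary to the definition of $V$. This proves \eqref{eq:lock}.

By \eqref{eq:thin} and \eqref{eq:L}, all the terms $h_j\circ\ell$ in \eqref{eq:limit} vanish off measure $\gamma/2$. It remains to consider the term $C_1u\circ\ell$ of each group. There are three possibilities.

(a) The window contains no cell. Then it contains at most one point $y_l$. For large $k$ the term is a constant plus one $\varphi$-neuron on $B^d$.

(b) The window contains an outer cell, or it contains a cell and the group has fewer than $r$ members. In the first situation all $H_j$ equal $k$, and $C_{r+1}=0$. In the second, $C_{j_0}=0$ for some $j_0\le r$, and $H_j=k$ for $j<j_0$. In both, \eqref{eq:lock} gives $|C_1|\le4r/k$. So the term tends to zero uniformly.

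(c) The window contains an inner cell and no outer cell, and the group has at least $r$ members. Then the window lies in $[-2,2]$, so the term equals $C_1p\circ\ell+C_1v\circ\ell$. By \eqref{eq:lock}, $|C_1|\le4r/k+4/\delta\le5/\delta$ for large $k$. The price of $C_1p\circ\ell$ is at most $r$, and hence at most the number of members of the group.

Let $F'$ be the sum of $O_k$, the terms in (a) and the polynomials in (c). Each neuron outside Case 1 has been exchanged for at most three $\varphi$-neurons and one unit of price. So $F'\in\cF_n(\sigma^\circ)$. Thus $F_k$ satisfies the conclusion for large $k$, which is a contradiction.
\end{proof}

\medskip
\textbf{Step 5.} \textit{Choosing the parameters.}

Let $p_1,p_2,\dots$ be a sequence which contains every polynomial with rational coefficients infinitely often. Put $\sigma_0=0$, $b_0=0$ and $n''_0=0$. At stage $m\ge1$ we perform Steps 1 and 2 with $p=p_m$, $\delta=2^{-m}$, $\sigma^\circ=\sigma_{m-1}$ and $b^\circ=b_{m-1}$. The parameters are chosen in the following order.
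\begin{enumerate}
\item Take $n_m>n''_{m-1}$ so large that for $n>n_m$
\[
\lambda_n\ge b_{m-1}+3,\qquad\lambda_n\ge(5/\delta)\bigl(1+2\operatorname{Var}_{[-2,2]}p\bigr).
\]
Let $\gamma_m$ be $2^{-m-2}$ times the least of the numbers $\tau(n,d)$, $d\le n\le n_m$, and $1/k_i$, $1\le i<m$.
\item Take $S$ so large that $\beta\le\delta$ and $5n_m\beta/\delta\le\gamma_m$.
\item Take $n'_m>n_m$ so that $\lambda_n\ge b_{m-1}+r+4S+2$ for $n>n_m'$. Take $L$ satisfying the first inequality in \eqref{eq:L} with $n^*=n'_m$, and put $b_m=b_{m-1}+r+4S+16SrL$.
\item Take $n''_m>n'_m$ so that $\lambda_n\ge b_m$ for $n>n''_m$. Let $\gamma'_m$ be the least of $\gamma_m$ and the numbers $\tau(n,d)/2$, $d\le n\le n''_m$. Take $\omega<a$ with $4(n''_m)^2\omega/a\le\gamma'_m/2$, and choose the spikes.
\item Take $k=k_m$ so large that \eqref{eq:recover} and \eqref{eq:thin} hold, and that Lemma \ref{lem:remove} holds with $n^*=n'_m$ and $\gamma=\gamma'_m$. Require also that $k_m-3$ lie to the right of $m$ and of all the intervals $[k_i^j-3,k_i^j+3]$ used earlier. Put $\sigma_m=\sigma^{(k_m)}$.
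\end{enumerate}
The difference $\sigma_m-\sigma_{m-1}$ is nondecreasing, vanishes on $(-\infty,k_m-3]$ and is at most $2^{1-m}$. Hence $\lim_m\sigma_m$ is nondecreasing, vanishes near $-\infty$ and has a finite positive limit at $+\infty$. Dividing it by this limit we obtain a sigmoidal function $\sigma$. On every bounded set, $\sigma$ is a fixed multiple of $\sigma_m$ for all large $m$. In particular it is as smooth as $\varphi$.

\medskip
\textbf{Step 6.} \textit{Verifying the properties \textup{(i)} and \textup{(ii)}.}

By \eqref{eq:sum} and \eqref{eq:recover}, the polynomial $p_m$ is within $2^{1-m}$ of a $\sigma$-network with $\rho(\deg p_m)$ neurons and unit weights. This gives (i).

If $n_m<n\le n'_m$, let $v_n$ be the function $v$ of stage $m$ divided by $1+2\operatorname{Var}_{[-2,2]}p_m$. For all other $n$ put $v_n=0$. By \eqref{eq:v}, these functions have the required bounds.

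Let $N$ be as in (ii), and write $\tau=\tau(n,d)$. Let $m\ge0$ be the number of indices $i\ge1$ with $n_i<n$. For some $m'>m$ we have $F_{m'}:=N\in\cF_n(\sigma_{m'})$. We construct $F_i\in\cF_n(\sigma_i)$, for $i=m'-1,\dots,m$, so that
\[
|F_{i+1}-F_i|\le2\gamma_{i+1}\quad\text{off measure }\gamma_{i+1}.
\]
Suppose that we have reached $F_i$, where $i\ge m$. Then $|N-F_i|\le2\sum_{j>i}\gamma_j\le\tau/2$ off measure $\sum_{j>i}\gamma_j$. For $i\ge1$ this measure is at most $1/k_i$, and so
\begin{equation}\label{eq:bounded}
|F_i|\le2\quad\text{off measure }1/k_i .
\end{equation}
If $i>m$, then $n\le n_i$, and Lemma \ref{lem:remove} for stage $i$ provides $F_{i-1}$. Indeed, by choice (2) the sum in the lemma which contains $v$ is at most $\gamma_i$ in absolute value.

We arrive at $F_m\in\cF_n(\sigma_m)$ with $|N-F_m|\le\tau/2$ off measure $\tau/2$. There are three cases.

If $n>n''_m$, which includes the case $m=0$, then $\lambda_n\ge\max(b_m,3)$. Hence $F_m\in\cP_n+\cN_{\lambda_nn}(\varphi)$, and we take $U=0$.

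If $m\ge1$ and $n'_m<n\le n''_m$, we delete the spikes from every $\sigma_m$-neuron whose window has length at least $a$. By \eqref{eq:thin} and choice (4), this changes $F_m$ on a set of measure at most $\tau/2$. Any other window meets at most one component of $Z$. So every neuron has become a $\varphi$-network with at most $b_{m-1}+r+4S+2\le\lambda_n$ neurons, and again we take $U=0$.

If $m\ge1$ and $n_m<n\le n'_m$, then \eqref{eq:bounded} allows one more use of Lemma \ref{lem:remove}, with $\gamma'_m\le\tau/2$. By choice (1), the resulting $F'$ belongs to $\cP_n+\cN_{\lambda_nn}(\varphi)$, and the sum which contains $v$ has the form required of $U$.

In each case (ii) follows, and Theorem \ref{th:main} is proved.

\section{The number of neurons for functions of several variables}

Let $n_\sigma(\varepsilon)$ be the least $n$ with $E_n(\sigma,W^s_d)\le\varepsilon$. In terms of $M=\varepsilon^{-1/s}$, the two regimes described in the Introduction correspond to $M^d$ and to $M^{d-1}$ neurons.

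\begin{theorem}\label{th:d}
Let $\varrho\colon[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Assume that $\varrho(M)/M$ is nonincreasing and that $\varrho(M)=o(M/\log M)$. For every integer $\kappa\ge1$ there is a nondecreasing sigmoidal function $\sigma\in C^\kappa(\R)$ such that, for all $d\ge1$ and $s>0$,
\[
n_\sigma(\varepsilon)\asymp\varepsilon^{-(d-1)/s}\varrho(\varepsilon^{-1/s})\qquad\text{as }\varepsilon\to0,
\]
with constants independent of $\varepsilon$. In particular, for every $\alpha\in(0,1)$ there is such a function with $E_n(\sigma,W^s_d)\asymp n^{-s/(d-1+\alpha)}$ for all $d$ and $s$.
\end{theorem}

The proof takes the following steps. Steps 4 and 5 adapt the method of Maiorov \cite{Maiorov}, which tests ridge functions against polynomials and counts sign patterns. The letters $c$ and $C$ denote positive constants independent of $M$ and $n$.

\medskip
\textbf{Step 1.} \textit{Dealing with the exceptional sets.}

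Let $\cS_b$ be the set of functions
\[
\sum_{i=1}^{2b+1}Q_i(x)\,\mathbf 1\{w_i\cdot x>\theta_i\},\qquad|w_i|=1,\quad|\theta_i|\le1,
\]
where the $Q_i$ are polynomials in $d$ variables of degree at most $q=2\kappa+1$. We identify functions which agree almost everywhere on $B^d$. Then $\cN_b(\varphi_\kappa)\subset\cS_b$.

\begin{lemma}\label{lem:snap}
Let $d$, $b$, $n<\sup\rho$ and $A,\gamma>0$ be given. There is $\tau>0$ with the following property. If $F\in\cP_n+\cS_b$ and $|F|\le A$ off measure $\tau$, then some $\widetilde F\in\cP_n+\cS_b$ equals $F$ off measure $\gamma$ and satisfies $\|\widetilde F\|_{L^\infty}\le A+1$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples $F_k$ with $\tau=1/k$, along which all $(w_i,\theta_i)$ converge. In the indicators only, replace these parameters by their limits. The resulting functions $\widetilde F_k\in\cP_n+\cS_b$ equal $F_k$ off measure $o(1)$. So $\|\widetilde F_k\|_{L^\infty}>A+1$ for large $k$. But all the $\widetilde F_k$ lie in one finite-dimensional space, so a subsequence of $\widetilde F_k/\|\widetilde F_k\|_{L^\infty}$ converges in $L^\infty$. Its limit has norm $1$ and is bounded by $A/(A+1)$ almost everywhere, which is impossible.
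\end{proof}

\medskip
\textbf{Step 2.} \textit{Choosing $\sigma$ and proving the upper bound.}

Put $\rho(M)=\lceil\varrho(M+1)\rceil+1$. The function $\Gamma(M)=M/(\varrho(M)\log M)$ tends to infinity. Let $\lambda_n$ be the larger of $3$ and the integer part of $\inf\{\Gamma(M)^{1/2}:M\ge\max(2,\log n)\}$. Then, for each $d$,
\begin{equation}\label{eq:small}
\lambda_nn\log M=o(M^d)\qquad\text{uniformly in }n\le M^{d-1}\varrho(M).
\end{equation}
Choose $M_n\ge1$ with $\varrho(M_n)\ge n^2$. Let $\tau(n,d)\le\gamma$ be given by Lemma \ref{lem:snap} with
\[
b=\lambda_nn,\qquad A=2+\lambda_nn,\qquad\gamma=M_n^{-d-1}/(4A+1).
\]
Let $\sigma$ be the function of Theorem \ref{th:main} for these data and $\varphi=\varphi_\kappa$. In (ii) we have $|P+G|\le A$ off measure $\tau(n,d)$, so the lemma applies to $P+G$. Hence for $n\ge d$ and every $N\in\cN_n(\sigma)$ with $\|N\|\le1$ there are $\widetilde F\in\cP_n+\cS_{\lambda_nn}$ and $U$ as in (ii) such that
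\begin{equation}\label{eq:L1}
\|N-U-\widetilde F\|_{L^1(\mu)}\le\gamma+2A\cdot2\gamma=M_n^{-d-1}.
\end{equation}

By Jackson's theorem, each $f\in W^s_d$ is within $CM^{-s}$ of a polynomial of degree at most $M$. Such a polynomial is a sum of $\binom{M+d-1}{d-1}$ terms $p_j(w_j\cdot x)$ with $|w_j|=1$ and $\deg p_j\le M$ (see \cite{Pinkus}). Since $\varrho(CM)\le C\varrho(M)$ for $C\ge1$, property (i) gives the upper bound for $n_\sigma(\varepsilon)$.

\medskip
\textbf{Step 3.} \textit{Test functions and test measures.}

Fix $d$. Let $M$ be a large integer and put $n=\lfloor c_0M^{d-1}\varrho(M)\rfloor$, where $c_0\in(0,1)$ will be chosen in Step 4. For large $M$ we have $n\ge d$ and $\varrho(M)<n^2$, and so $M<M_n$.

Let $\Omega$ be the set of points of $M^{-1}\mathbb Z^d$ of norm at most $1/2$. Its cardinality $J$ is of order $M^d$. Fix an infinitely differentiable function $\chi\colon\R^d\to[0,1]$ which equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. For $\xi\in\{\pm1\}^\Omega$ put
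\[
f_\xi(x):=\frac12\sum_{z\in\Omega}\xi_z\,\chi(M(x-z)).
\]
Then $cM^{-s}f_\xi\in W^s_d$. So the lower bound will follow if, for every large $M$, some $f_\xi$ is at distance at least $1/10$ from $\cN_n(\sigma)$. Suppose that there is no such $\xi$.

Let $T_m$ be the Chebyshev polynomial of odd degree $m$. Then
\[
K(x):=\Bigl(\frac{T_m(|x|/2)}{m|x|/2}\Bigr)^{2d}
\]
is a polynomial in $x$ of degree at most $\Delta:=2dm$. Since $T_m(y)=\pm\sin(m\arcsin y)$, we have $0\le K(x)\le\min\{1,(m|x|/2)^{-2d}\}$ for $|x|\le2$, and $K(x)\ge c$ for $|x|\le1/m$. For $z\in\Omega$, let $\nu_z$ be the probability measure on $B^d$ proportional to
\[
K(x-z)(1-|x|^2)^{(d-1)/2}\,dx .
\]
Its mass outside the ball $|x-z|\le1/(4M)$ is at most $C(M/m)^d$. We fix an odd $m$, with $M\le m\le CM$, for which this mass is at most $1/10$. Then $\xi_z\int f_\xi\,d\nu_z\ge4/10$, and the density of $\nu_z$ with respect to $\mu$ is at most $CM^d$.

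The function $v_n$ is a difference of two nondecreasing functions with values in $[-1,2]$. The compositions of a fixed monotone function with affine functions form a class of pseudo-dimension at most $d+1$. If the monotone function takes values in $[-1,2]$, Haussler's theorem gives an $\eta$-net for this class in $L^1(\mu)$ with at most $(C/\eta)^{d+1}$ elements, $0<\eta<1$ \cite[Chapters 11 and 18]{AB}. We take for $\eta$ a sufficiently high fixed power of $1/M$, and round the coefficients $C_i$ to multiples of $\eta$. It follows that all the functions $U$ lie within $M^{-d-1}$, in $L^1(\mu)$, of a set $\mathcal U$ with at most $\exp(Cn\log M)$ elements.

A network within $1/10$ of $f_\xi$ has norm at most $1$. So by \eqref{eq:L1}, for every $\xi$ there are $\widetilde F\in\cP_n+\cS_{\lambda_nn}$ and $U_0\in\mathcal U$ such that
\begin{equation}\label{eq:signs}
\xi_z\int(\widetilde F+U_0)\,d\nu_z\ge\frac3{10}-\frac CM>0\qquad\text{for all }z\in\Omega .
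\end{equation}

\medskip
\textbf{Step 4.} \textit{Reducing the number of parameters.}

Let $|w|=1$, let $Q$ be a polynomial of degree at most $k$, and let $g$ be bounded and measurable. Substitute $x=tw+\sqrt{1-t^2}\,y$ with $y\perp w$. The odd moments in $y$ vanish, and the moments of order $2j$ are polynomials of degree $j$ in the entries of $I-ww^{\mathsf T}$. Hence
\begin{equation}\label{eq:slice}
\int_{B^d}g(w\cdot x)Q(x)(1-|x|^2)^{(d-1)/2}dx=\int_{-1}^1g(t)Q^*(t,w)(1-t^2)^{d-1}dt,
\end{equation}
where $Q^*$ is a polynomial of degree at most $k$ in $t$ and at most $k$ in $w$.

Write the $\cP_n$-part of $\widetilde F$ as $\sum_jp_j(w_j\cdot x)$ with $|w_j|=1$. Replace each $p_j$ by its orthogonal projection, for the weight $(1-t^2)^{d-1}$, onto the polynomials of degree at most $\Delta$. By \eqref{eq:slice} this does not change the integrals in \eqref{eq:signs}. Both $\varrho(k)$ and $k/\varrho(k)$ are nondecreasing, so the number of coefficients which remain is at most
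\[
\sum_j\min(\deg p_j+1,\Delta+1)\le\frac{\Delta+1}{\varrho(\Delta+1)}\sum_j\varrho(\deg p_j+1)\le\frac{CMn}{\varrho(M)}\le Cc_0M^d .
\]
There are at most $(\Delta+2)^n$ possible lists of the truncated degrees.

Fix such a list and fix $U_0$. The vector of the integrals in \eqref{eq:signs} then has the form $A(y)\mathbf c$. Here $\mathbf c$ consists of the coefficients of the $p_j$ and the $Q_i$, and one coefficient for $U_0$. The vector $y$ consists of the directions and thresholds, and has at most $C\lambda_nn$ coordinates. By \eqref{eq:slice}, the entries of the matrix $A(y)$ are polynomials in $y$ of degree at most $CM$. By \eqref{eq:small}, we can fix $c_0$ so that $A(y)$ has at most $J/20$ columns for all large $M$.

\medskip
\textbf{Step 5.} \textit{Counting the sign patterns.}

Suppose that $A=A(y)$ produces the signs $\xi$. Then the polyhedron
\[
\{\mathbf c:\xi_z(A\mathbf c)_z\ge1\text{ for all }z\in\Omega\}
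\]
is nonempty. A minimal face of it has the form $\{\mathbf c:A_I\mathbf c=\xi_I\}$, where $I$ is a set of linearly independent rows. Thus $|I|\le J/20$. This face contains the point $A_I^{\mathsf T}(A_IA_I^{\mathsf T})^{-1}\xi_I$, and therefore
\[
\xi=\operatorname{sign}\bigl(AA_I^{\mathsf T}\operatorname{adj}(A_IA_I^{\mathsf T})\,\xi_I\bigr).
\]
The number of pairs $(I,\xi_I)$ is at most $(40e)^{J/20}<1.3^J$. For each pair, the right side lists the signs of $J$ polynomials in $y$ of degree at most $CMJ$.

By Warren's theorem \cite{Warren}, $J$ polynomials of degree at most $k$ in $l\le J$ variables have at most $(4ekJ/l)^l$ patterns of nonzero signs. In our case this is at most $\exp(C\lambda_nn\log M)$. Summing over the pairs, the lists of degrees and the functions $U_0$, and using \eqref{eq:small}, we obtain
\[
2^J\le1.3^J\exp(C\lambda_nn\log M)=1.3^Je^{o(J)} .
\]
This is false for large $M$, and the lower bound for $n_\sigma(\varepsilon)$ is proved. The last assertion of Theorem \ref{th:d} is the case $\varrho(M)=M^\alpha$.

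\begin{remark}
Some cases are left open. Theorem \ref{th:rate} does not cover sequences for which $n\varepsilon_n$ is bounded without tending to zero, and Theorem \ref{th:d} stays a logarithmic factor away from $M^d$ neurons. Both theorems use a piecewise polynomial step, and we do not know whether they hold with $\sigma\in C^\infty(\R)$. Finally, Lemmas \ref{lem:remove} and \ref{lem:snap} are proved by compactness. So, unlike the construction in \cite{GI}, ours does not come with an algorithm for evaluating $\sigma$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Almira} J. M. Almira, P. E. Lopez-de-Teruel, D. J. Romero-L\'opez and F. Voigtlaender, \emph{Negative results for approximation using single layer and multilayer feedforward neural networks}, arXiv:1810.10032.

\bibitem{AB} M. Anthony and P. L. Bartlett, \emph{Neural network learning: theoretical foundations}, Cambridge Univ. Press, 1999.

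\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and polynomial inequalities}, Springer, 1995.

\bibitem{Chen} D. Chen, \emph{Degree of approximation by superpositions of a sigmoidal function}, Approx. Theory Appl. \textbf{9} (1993), 17--28.

\bibitem{Cheng} Z. Cheng, L.-L. Wang and Z. Wang, \emph{Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity}, arXiv:2609.35628.

\bibitem{Cybenko} G. Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive approximation}, Springer, 1993.

\bibitem{Dries} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge Univ. Press, 1998.

\bibitem{Gordon} Y. Gordon, V. Maiorov, M. Meyer and S. Reisner, \emph{On the best approximation by ridge functions in the uniform norm}, Constr. Approx. \textbf{18} (2002), 61--85.

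\bibitem{GI} N. J. Guliyev and V. E. Ismailov, \emph{A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function}, Neural Comput. \textbf{28} (2016), 1289--1304.

\bibitem{GI2} N. J. Guliyev and V. E. Ismailov, \emph{On the approximation by single hidden layer feedforward neural networks with fixed weights}, Neural Networks \textbf{98} (2018), 296--304.

\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

\bibitem{Maiorov} V. E. Maiorov, \emph{On best approximation by ridge functions}, J. Approx. Theory \textbf{99} (1999), 68--94.

\bibitem{MaiorovMeir} V. E. Maiorov and R. Meir, \emph{On the near optimality of the stochastic approximation of smooth functions by neural networks}, Adv. Comput. Math. \textbf{13} (2000), 79--103.

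\bibitem{MaiorovPinkus} V. Maiorov and A. Pinkus, \emph{Lower bounds for approximation by MLP neural networks}, Neurocomputing \textbf{25} (1999), 81--91.

\bibitem{Mhaskar} H. N. Mhaskar, \emph{Neural networks for optimal approximation of smooth and analytic functions}, Neural Comput. \textbf{8} (1996), 164--177.

\bibitem{Pinkus} A. Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer. \textbf{8} (1999), 143--195.

\bibitem{Shamir} A. Shamir, \emph{How to share a secret}, Comm. ACM \textbf{22} (1979), 612--613.

\bibitem{Warren} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. \textbf{133} (1968), 167--178.

\bibitem{Wilkie} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. \textbf{9} (1996), 1051--1094.

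\bibitem{Yang} Y. Yang and D.-X. Zhou, \emph{Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression}, arXiv:2304.01561.

\bibitem{Yarotsky} D. Yarotsky, \emph{Elementary superexpressive activations}, Proc. 38th International Conference on Machine Learning, 2021.

\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk, \emph{The phase diagram of approximation rates for deep neural networks}, arXiv:1906.09477.

\end{thebibliography}

\end{document}
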